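# COMPLETING A MONOTONE OPERATOR TO A SUBDIFFERENTIAL

Claude

*Autonomous unpublished manuscript*

Let $A$ be a monotone set-valued map from a Banach space to its dual, and let $V$ be a proper lower semicontinuous convex function. In reflexive spaces, Aubin (1983) solves the inclusion

$$(1)\qquad f\in A(\bar x)+\partial V(\bar x)$$

with the help of the *degree of monotonicity* of $A$. This is a nonnegative function $\beta$ for which $A$ is $\beta$-*monotone*:

$$(2)\qquad \langle p-q,x-y\rangle\ge\beta(x-y)\quad\text{whenever } p\in A(x),\ q\in A(y).$$

The second term of (1) derives from a potential, while the first need not. We ask whether this freedom brings any additional monotonicity: *can $A$ be more monotone than every subdifferential?*

A way to exclude this, for all functions $\beta$ and all subsets of the domain at once, is to find a convex function $F$ and a *monotone* map $B$ such that

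$$(3)\qquad A+B=\partial F .$$

When $A$ is $L$-Lipschitz on $\mathbb R^n$, the function $F(x)=L|x|^2/2$ will do. We shall see that in finite dimension no continuity is needed, and that the size of $B$ is controlled by the size of $A$ alone. The maps which occur in the decomposition are

$$(4)\qquad \text{upper semicontinuous, with nonempty compact convex images,}$$

as is every maximal monotone map in $\mathbb R^n$ on the interior of its domain$^{(1)}$.

**Theorem 1.** Let $A$ be a monotone map in $\mathbb R^n$ with an arbitrary nonempty domain and a bounded image. Let $C$ be the closed convex hull of $\operatorname{Im}A$. There exist a convex function $F:\mathbb R^n\to\mathbb R$ and monotone maps $\tilde A$ and $B$ satisfying (4) on $\mathbb R^n$, such that $\tilde A$ extends $A$ and

$$(5)\qquad \tilde A+B=\partial F,\qquad \operatorname{Im}B\subset (n-1)C,\qquad \operatorname{Im}\partial F\subset nC .$$

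**Theorem 2.** Let $A$ be a monotone map, bounded or not, satisfying (4) on an open convex subset $U$ of $\mathbb R^n$. Then (3) holds at every point of $U$, for some convex $F:U\to\mathbb R$ and some monotone $B$ satisfying (4) on $U$.

Neither the factor $n$ nor the restriction to finite dimension can be improved. We write $\mathbb B$ for the closed Euclidean unit ball.

**Theorem 3.**

a) For every $\lambda\in[0,n[$, there is a Lipschitz monotone map $A:\mathbb R^n\to\mathbb B$ such that $\partial F-A$ is monotone for no $\lambda$-Lipschitz convex function $F$.

b) Every infinite-dimensional Banach space $X$ carries a uniformly continuous monotone map $A:X\to X^*$, with relatively compact image, such that $\partial F-A$ is monotone near the origin for no continuous convex function $F$ defined near the origin.

Theorem 1 transfers properties between subdifferentials and general monotone maps. We denote by $\sigma_C$ the support function of $C$.

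**Corollary 4.**

a) Let $D\subset\mathbb R^n$ and $\beta$ be arbitrary. If $D$ is the domain of a $\beta$-monotone map with bounded image, it is the domain of a $\beta$-monotone map contained in the subdifferential of a Lipschitz convex function.

b) Let $A$ be a continuous monotone map from $\mathbb R^n$ to a compact convex set $C$. For every martingale $x_0,\dots,x_N$ taking finitely many values in $\mathbb R^n$, with increments $z_i:=x_{i+1}-x_i$,

$$(6)\qquad \mathbb E\sum_{i=0}^{N-1}\int_0^1\langle A(x_i+tz_i),z_i\rangle\,dt\ \le\ n\,\mathbb E\,\sigma_C(x_N-x_0).$$

Thus the expected work of $A$ along a bounded martingale is bounded independently of the number of steps. Along deterministic loops, the work is unbounded unless $A$ is a gradient.

The next corollary determines how large the set of right-hand sides can be for which uniqueness fails in (1). It involves *d.c. surfaces*, that is, graphs of differences of convex functions$^{(2)}$. The dimension of an image or of a solution set is that of its affine hull.

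**Corollary 5.** Let $1\le m\le n-1$ and $E\subset\mathbb R^n$. The following are equivalent.

i) For some monotone map $M$ in $\mathbb R^n$, $\dim M(x)\ge m$ at every $x\in E$.

ii) For some monotone $A$ and some proper lower semicontinuous convex $V$ on $\mathbb R^n$, the solution set of (1) has dimension at least $m$ for every $f\in E$.

iii) $E$ is covered by countably many d.c. surfaces of dimension $n-m$.

For subdifferentials, the equivalence of i) and iii) is due to Zajíček (1979), and we use his theorem. For monotone maps, a covering by *Lipschitz* surfaces was known (Zajíček (1978), Alberti–Ambrosio (1999)). Veselý (1986, 1987) added a property of finite convexity along lines and curves. To our knowledge, the d.c. covering was not available for $n-m\ge2$. Kramkov–Sîrbu (2022) study such coverings for a different set, the singular set of the Fitzpatrick function.

The closest earlier decomposition is that of Asplund (1970), which *subtracts* from $A$ a subdifferential while leaving a monotone remainder (see Borwein–Wiersma (2007) and Shugart (2026)). It bounds $A$ from below, possibly by zero, whereas (3) bounds $A$ from above.

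We shall obtain $F$ from the conjugate of a solution $G$ of the equation $\operatorname{div}A(\nabla G)=1$, suitably regularized. Several ideas are borrowed. The conjugate equation is formally a real version of the $J$-equation of Donaldson (1999). Using the equation only where $G$ touches its convex envelope comes from the convexity arguments of Korevaar (1983) and Alvarez–Lasry–Lions (1997), and from the proof of the isoperimetric inequality in Cabré (2008). The comparison of volume and flux which produces the factor $n$ is familiar for surfaces of prescribed mean curvature (Giusti (1978)). For Theorem 3, we add localized plane waves in the manner of De Lellis–Székelyhidi (2009).

The proofs require two more flexible forms of (3). When $A$ is single-valued and continuous, we say that a continuous convex function $F$ *dominates* $A$ on a convex set if, along every segment of that set,

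$$(7)\qquad \psi(t):=F(x+tz)-\int_0^t\langle A(x+sz),z\rangle\,ds\quad\text{is convex.}$$

This holds when $\partial F-A$ is monotone, because $\psi$ is then locally Lipschitz with a nondecreasing derivative. Conversely, (7) implies that $\nabla F-A$ is monotone on the set where $F$ is differentiable.

**Lemma 6.** Let $A$ be monotone and satisfy (4) on an open convex set $U\subset\mathbb R^n$, and let $F:U\to\mathbb R$ be convex. Let $D$ be a dense subset of $U$ on which $A$ is single-valued and $F$ is differentiable. Assume that every point of $U$ has a neighborhood $W$ such that $b:=\nabla F-A$ is monotone on $D\cap W$. Then (3) holds on $U$ with a monotone $B$ satisfying (4).

*Proof.* The map $b$ is locally bounded. Let $B(x)$ be the convex hull of the set of limits of $b(x_k)$, where $x_k\in D$ and $x_k\to x$. Then $B$ satisfies (4). The monotonicity inequality survives limits and convex combinations, so $B$ is monotone near each point. By subdividing segments, it is monotone on $U$.

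The monotone maps $A+B$ and $\partial F$ satisfy (4), and both contain $\nabla F(x)$ at $x\in D$. Call them $M$ and $M'$, in either order. Fix $p\in M(x)$ and $z\in\mathbb R^n$. Choose $x_k=x+t_kz_k\in D$ with $t_k\downarrow0$ and $z_k\to z$. Then $\langle\nabla F(x_k)-p,z_k\rangle\ge0$, and a subsequence of $\nabla F(x_k)$ converges to a point of $M'(x)$. Hence $\langle p,z\rangle\le\sigma_{M'(x)}(z)$ for every $z$, so that $p\in M'(x)$. ∎

The main step is an estimate for smooth maps which does not involve their derivatives.

**Proposition 7.** Let $A$ be a $C^\infty$ Lipschitz monotone map from $\mathbb R^n$ to a compact convex set $C$ containing $0$. Let $\Omega$ be a bounded open convex set containing $nC$, and let $R>0$. There is a convex $F:\mathbb R^n\to\mathbb R$ which dominates $A$ on $\{|x|<R\}$ and satisfies $\operatorname{Im}\partial F\subset\overline\Omega$.

*Proof.*

a) For $\varepsilon>0$, set $a(x):=A(x)+\varepsilon x$. The Dirichlet problem

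$$(8)\qquad \operatorname{div}a(\nabla G)=1\ \text{ in }\Omega,\qquad G=0\ \text{ on }\partial\Omega$$

has a solution$^{(3)}$ $G\in H^1_0(\Omega)\cap C^2(\Omega)\cap C(\overline\Omega)$. It satisfies

$$(9)\qquad \forall\varphi\in H_0^1(\Omega),\quad \int_\Omega\langle A(\nabla G)+\varepsilon\nabla G,\nabla\varphi\rangle=-\int_\Omega\varphi .$$

b) We claim that there is $c>0$, depending only on $C$ and $\Omega$, such that

$$(10)\qquad \min G\le -c/\varepsilon .$$

First take $\varphi=G$ in (9). Since $\int\nabla G=0$ and $\langle A(\nabla G)-A(0),\nabla G\rangle\ge0$, we get

$$(11)\qquad \varepsilon\|\nabla G\|_2^2\le-\int_\Omega G\le-|\Omega|\min G .$$

Next, let $g$ be the gauge of $\Omega$ and let $\kappa:=\max_C g$. The inclusion $nC\subset\Omega$ gives $n\kappa<1$. Since $g$ is sublinear, $\langle p,\nabla g\rangle\le g(p)\le\kappa$ for all $p\in C$, wherever $g$ is differentiable. Since $|\{g<t\}|=t^n|\Omega|$, we have $\int_\Omega g^s=n|\Omega|/(n+s)$ for $s\ge0$.

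Take the Lipschitz function $\varphi:=1-g^s$ in (9), with $s>1$. This gives

$$(12)\qquad -\varepsilon\int_\Omega\langle\nabla G,\nabla\varphi\rangle\ \ge\ \int_\Omega\varphi-\kappa s\int_\Omega g^{s-1}\ =\ s|\Omega|\Big(\frac1{n+s}-\frac{n\kappa}{n+s-1}\Big)=:\delta .$$

Because $n\kappa<1$, we can fix $s$ so large that $\delta>0$. By the Cauchy–Schwarz inequality and (11),

$$\delta^2\le\varepsilon^2\|\nabla G\|_2^2\,\|\nabla\varphi\|_2^2\le-\varepsilon\,|\Omega|\,\|\nabla\varphi\|_2^2\,\min G ,$$

which is (10).

c) Fix $\varepsilon$ so that $R\operatorname{diam}\Omega<c/\varepsilon$, and define

$$(13)\qquad F(x):=\max_{y\in\overline\Omega}\,[\langle x,y\rangle-G(y)] .$$

This function is convex, and $\operatorname{Im}\partial F\subset\overline\Omega$.

Let $|x|<R$. By (10), a minimum point of $G$ gives a larger value in (13) than any point of $\partial\Omega$. So the maximum is attained at some $y\in\Omega$. There $\nabla G(y)=x$, and $H:=D^2G(y)$ is positive semidefinite.

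Let $S$ be the symmetric part of the Jacobian $Da(x)$, which is positive definite. Since $H$ is symmetric, equation (8) at the point $y$ reads $\operatorname{tr}(SH)=1$. The positive semidefinite matrix $S^{1/2}HS^{1/2}$ therefore has trace one, and is at most the identity. Hence

$$(14)\qquad \forall z\in\mathbb R^n,\quad \langle HSz,Sz\rangle\le\langle Sz,z\rangle .$$

d) Fix $z\ne0$, and use $y+tSz$ as a competitor in the definition of $F(x+tz)$. By Taylor's formula and (14), as $t\to0$,

$$\begin{aligned}F(x+tz)&\ge F(x)+t\langle z,y\rangle+t^2\big(\langle Sz,z\rangle-\tfrac12\langle HSz,Sz\rangle\big)+o(t^2)\\ &\ge F(x)+t\langle z,y\rangle+\tfrac12t^2\big(\langle DA(x)z,z\rangle+\varepsilon|z|^2\big)+o(t^2).\end{aligned}$$

This is valid at every point of the ball. Consequently, the function $\psi$ of (7) satisfies

$$\liminf_{h\to0}\frac{\psi(t+h)+\psi(t-h)-2\psi(t)}{h^2}\ge\varepsilon|z|^2>0$$

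whenever $|x+tz|<R$. So the difference between $\psi$ and an affine function has no interior local maximum. Being continuous, $\psi$ is convex. ∎

*Proof of Theorem 1.*

a) We may assume that $0\in C$, by subtracting a point $p_0\in C$ from $A$ and afterwards adding $n\langle p_0,\cdot\rangle$ to $F$ and $(n-1)p_0$ to $B$.

Let $\tilde A$ be a maximal monotone extension of $A$ with domain $\mathbb R^n$ and image in $C$. It satisfies (4) and is single-valued almost everywhere$^{(1)}$. Let $A_k$ be its convolution with a nonnegative mollifier of radius $1/k$. Then $A_k$ is smooth, Lipschitz and monotone, with values in $C$. By upper semicontinuity, $A_k(x)\to\tilde A(x)$ wherever $\tilde A$ is single-valued.

b) Apply Proposition 7 to $A_k$, with $R=k$ and with $\Omega$ the open $1/k$-neighborhood of $nC$. Normalize the resulting functions by $F_k(0)=0$. They are equi-Lipschitz, so a subsequence converges locally uniformly to a convex function $F$. In the limit, $F(x+z)-F(x)\le n\sigma_C(z)$ for all $x$ and $z$. Hence $\operatorname{Im}\partial F\subset nC$.

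Let $D$ be the set, of full measure, where $\tilde A$ is single-valued and where $F$ and all the $F_k$ are differentiable. For $x,y\in D$ and $k$ large, domination gives

$$\langle\nabla F_k(x)-\nabla F_k(y),x-y\rangle\ge\langle A_k(x)-A_k(y),x-y\rangle .$$

Along our subsequence, every cluster point of $\nabla F_k(x)$ is a subgradient of $F$ at $x$, so $\nabla F_k\to\nabla F$ on $D$. Thus $\nabla F-\tilde A$ is monotone on $D$, and Lemma 6 provides $B$.

c) It remains to locate $\operatorname{Im}B$, which is bounded since $\tilde A+B=\partial F$. Let $p\in A(y)$, $b\in B(x)$ and $z\in\mathbb R^n$. Choose $p_t\in\tilde A(tz)$ and $b_t\in B(tz)$. Divide the inequalities

$$\langle p_t-p,tz-y\rangle\ge0,\qquad \langle b_t-b,tz-x\rangle\ge0$$

by $t$, add them, and let $t\to\infty$. Since $p_t+b_t\in nC$, we obtain $\langle p+b,z\rangle\le n\sigma_C(z)$. Taking the supremum over $p\in\operatorname{Im}A$ gives $\langle b,z\rangle\le(n-1)\sigma_C(z)$. ∎

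*Proof of Theorem 2.*

Exhaust $U$ by nonempty bounded open convex sets $U_j$, $j\ge1$, with $\overline{U_j}\subset U_{j+1}$. The map $A$ is bounded on $U_j$. Theorem 1 gives a convex $F_j:\mathbb R^n\to\mathbb R$ and a monotone $B_j$ with $A+B_j\subset\partial F_j$ on $U_j$.

Set $H_1:=F_1$ and $H_2:=F_2$. For $j\ge3$, choose $\delta_j>0$ such that $\operatorname{dist}(\cdot,U_{j-2})\ge3\delta_j$ outside $U_{j-1}$. Then choose $L_j$ with $L_j\delta_j>\sup_{U_j}|F_j|$, and set

$$H_j:=\max\{0,\ F_j+L_j(\operatorname{dist}(\cdot,U_{j-2})-\delta_j)\}.$$

This convex function vanishes on $U_{j-2}$. On a neighborhood of $U_j\setminus U_{j-1}$, it is the sum of $F_j$ and a convex function.

The sum $F:=\sum_jH_j$ is therefore locally finite on $U$. Every point of $U$ has a neighborhood, contained in some $U_j$, on which $F-F_j$ is convex. At the points of this neighborhood where $F$ is differentiable, so are $F_j$ and $F-F_j$, the maps $A$ and $B_j$ are single-valued, and

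$$\nabla F-A=B_j+\nabla(F-F_j).$$

The right-hand side is monotone, and Lemma 6 applies. ∎

*Proof of Theorem 3.*

a) We construct $A$ so that no $\lambda$-Lipschitz convex function dominates it even on the interior of $\mathbb B$.

Let $\mathcal U$ be the set of smooth vector fields $u$, compactly supported in the interior of $\mathbb B$, such that $\operatorname{div}u=0$ and

$$S_u:=I+\tfrac12(Du+Du^T)$$

is everywhere positive definite. Set $J(u):=\int_{\mathbb B}\operatorname{tr}(S_u^2)$. We first prove that

$$(15)\qquad \sup_{\mathcal U}J=n^2|\mathbb B| .$$

This is clear for $n=1$. For $n\ge2$, let $\mu(x)$ be the second largest eigenvalue of $S_u(x)$. Since $\operatorname{tr}S_u=n$, the largest one is at least $n-(n-1)\mu$, and so

$$(16)\qquad 0\le n^2-\operatorname{tr}(S_u^2)\le2n^2\mu .$$

By uniform continuity and Vitali's covering theorem, there are finitely many disjoint open balls $W_i\subset\mathbb B$, with centers $x_i$, such that

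$$S_u\ge\tfrac12S_u(x_i)\ \text{ on }W_i,\qquad \sum_i\mu(x_i)^2|W_i|\ge\tfrac12\int_{\mathbb B}\mu^2 .$$

Let $e_i,e_i'$ be orthonormal eigenvectors of $S_u(x_i)$ for its two largest eigenvalues. Choose $\chi_i\in C_c^\infty(W_i)$ with $0\le\chi_i\le\mu(x_i)/2$ and $\int\chi_i^2\ge\mu(x_i)^2|W_i|/8$. The field

$$v_N:=N^{-2}\sum_i\big(e_i'\,\partial_{e_i}-e_i\,\partial_{e_i'}\big)\big(\chi_i\sin (N\langle e_i,x\rangle)\big)$$

is divergence free. With $T_i:=\tfrac12(e_i\otimes e_i'+e_i'\otimes e_i)$, we have, uniformly in $x$,

$$S_{u+v_N}=S_u-\sum_i\chi_i\sin(N\langle e_i,x\rangle)\,T_i+O(1/N).$$

On $W_i$ we have $\pm\chi_iT_i\le\frac14S_u(x_i)\le\frac12S_u$, so $u+v_N\in\mathcal U$ for $N$ large. By the Riemann–Lebesgue lemma,

$$\sup_{\mathcal U}J\ \ge\ \lim_{N\to\infty}J(u+v_N)=J(u)+\frac14\sum_i\int\chi_i^2\ \ge\ J(u)+\frac1{64}\int_{\mathbb B}\mu^2 .$$

Thus $\int\mu^2\to0$ along a maximizing sequence, and (16) yields (15).

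Now choose $u\in\mathcal U$ with $J(u)>\lambda n|\mathbb B|$, and set $A:=\pi+u$, where $\pi$ is the projection onto $\mathbb B$. This map is Lipschitz, and the symmetric part of its Jacobian is positive semidefinite almost everywhere, so it is monotone. Its values lie in $\mathbb B$, because $\langle A(x),z\rangle\le\langle A(x+tz),z\rangle\le|z|$ for $t$ large.

Suppose that a $\lambda$-Lipschitz convex $F$ dominates $A$ on the interior of $\mathbb B$. Take $r<1$ such that the interior of $r\mathbb B$ contains the support of $u$. Let $\rho$ be a nonnegative mollifier of radius less than $1-r$. Then $F*\rho$ dominates $A*\rho$ on $r\mathbb B$, so that $D^2(F*\rho)\ge S_u*\rho$ there. Two integrations by parts give

$$\int_{r\mathbb B}\operatorname{tr}\big(Du\,D^2(F*\rho)\big)=\int_{r\mathbb B}(\operatorname{div}u)\,\Delta(F*\rho)=0 .$$

Since $S_u$ is positive definite, we deduce that

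$$\int_{r\mathbb B}\operatorname{tr}\big(S_u\,(S_u*\rho)\big)\le\int_{r\mathbb B}\operatorname{tr}\big(S_u\,D^2(F*\rho)\big)=\int_{r\mathbb B}\Delta(F*\rho)\le\lambda n|\mathbb B| ,$$

the last step by the divergence theorem. Shrinking $\rho$ and then letting $r\to1$ gives $J(u)\le\lambda n|\mathbb B|$, a contradiction.

b) Put $n_j:=16^j$, and let $A_j$ be the map constructed in a) for $n=n_j$ and $\lambda=n_j/2$. By John's theorem, an $n$-dimensional normed space is within Banach–Mazur distance $\sqrt n$ of Euclidean space. Applying this to a quotient of $X$, we obtain a linear map $Q_j:X\to\mathbb R^{n_j}$, with $\|Q_j\|\le3\cdot4^j$, which sends the unit ball of $X$ onto a set containing $2\mathbb B$. Set

$$(17)\qquad A(x):=\sum_{j\ge1}8^{-j}\,Q_j^*A_j(jQ_jx).$$

The $j$-th term is monotone and Lipschitz, takes its values in a finite-dimensional subspace, and has norm at most $3\cdot2^{-j}$. Hence $A$ is monotone and uniformly continuous, with relatively compact image.

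Suppose that $\partial F-A$ is monotone near the origin, with $F$ continuous and convex. Then $F$ is $L$-Lipschitz near the origin for some $L$. For $j$ large, consider on the unit ball of $X$ the function

$$\Phi(x):=j\,8^j\,(F(x/j)-F(0)).$$

It satisfies $|\Phi|\le8^jL$. It dominates $Q_j^*A_jQ_j$, because the other terms of (17) are monotone. Writing $x_t:=(1-t)x_0+tx_1$ and $w_t:=Q_jx_t$ for $0\le t\le1$, this means that

$$(18)\qquad \Phi(x_t)\le(1-t)\Phi(x_0)+t\Phi(x_1)+\ell(t)-t\ell(1),\qquad \ell(t):=\int_0^t\langle A_j(w_s),w_1-w_0\rangle\,ds .$$

The term $\ell(t)-t\ell(1)$ is nonpositive and depends only on $t$, $w_0$ and $w_1$. Taking infima in (18), we see that

$$\Psi(w):=\inf\{\Phi(x)\mid\|x\|\le1,\ Q_jx=w\}$$

is convex on $2\mathbb B$ and satisfies the same inequality. Since $|\Psi|\le8^jL$ on $2\mathbb B$, it is $2\cdot8^jL$-Lipschitz on $\mathbb B$, where it dominates $A_j$. By a), $2\cdot8^jL>16^j/2$, which is false for $j$ large. ∎

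*Proof of Corollary 4.*

Take $F$ and $B$ from Theorem 1, and choose $b(x)\in B(x)$ for each $x$.

a) The map $x\mapsto A(x)+b(x)$ has domain $D$, is $\beta$-monotone, and is contained in $\partial F$.

b) Since $A+b$ is a selection of $\partial F$ and $b$ is monotone,

$$F(x_{i+1})-F(x_i)\ge\int_0^1\langle A(x_i+tz_i),z_i\rangle\,dt+\langle b(x_i),z_i\rangle .$$

The last term has mean zero. We sum over $i$ and use $F(x_N)-F(x_0)\le n\sigma_C(x_N-x_0)$. ∎

*Proof of Corollary 5.*

Assume i), and set $M_j(x):=M(x)\cap j\mathbb B$. If $x\in E$, then $\dim M_j(x)\ge m$ for some integer $j$. By Theorem 1, whenever the graph of $M_j$ is nonempty, there is a convex $F_j:\mathbb R^n\to\mathbb R$ such that each $\partial F_j(x)$ contains a translate of $M_j(x)$. Hence

$$E\subset\bigcup_j\{x\mid\dim\partial F_j(x)\ge m\},$$

and Zajíček's theorem$^{(2)}$ gives iii).

Assume iii). The converse part of the same theorem gives a convex $F$ with $\dim\partial F\ge m$ on $E$. Take $A=0$, and take for $V$ the conjugate of $F$. The solution set of (1) is then $\partial F(f)$, which proves ii).

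Finally, ii) implies i) with $M:=(A+\partial V)^{-1}$. ∎

## Notes

(1) A maximal monotone map in $\mathbb R^n$ satisfies (4) on the interior of its domain and is single-valued at almost every point of it (see Alberti–Ambrosio (1999)).

By the theorem of Debrunner–Flor (1964), if a monotone graph lies in $\mathbb R^n\times C$, with $C$ compact and convex, then for every $x$ some pair $(x,p)$ with $p\in C$ can be added to it without destroying monotonicity. Zorn's lemma gives an extension defined on all of $\mathbb R^n$ with values in $C$. Any further monotone extension still has values in $C$: comparing a pair $(x,p)$ with a value at $x+z$ gives $\langle p,z\rangle\le\sigma_C(z)$.

(2) A d.c. surface of dimension $n-m$ is, in suitable linear coordinates, the graph of a map from $\mathbb R^{n-m}$ to $\mathbb R^m$ whose components are differences of finite convex functions. Zajíček (1979) proved that, for $1\le m\le n-1$, a subset of $\mathbb R^n$ is covered by countably many such surfaces if and only if it is contained in $\{x\mid\dim\partial F(x)\ge m\}$ for some convex $F:\mathbb R^n\to\mathbb R$.

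(3) We use the following classical result. Let $\Omega\subset\mathbb R^n$ be bounded, open and convex. Let $a:\mathbb R^n\to\mathbb R^n$ be $C^\infty$, with bounded Jacobian and $\langle Da(x)z,z\rangle\ge\varepsilon|z|^2$ for some $\varepsilon>0$. Then (8) has a solution in $H_0^1(\Omega)\cap C^2(\Omega)\cap C(\overline\Omega)$. The Jacobian need not be symmetric.

Indeed, $G\mapsto-\operatorname{div}a(\nabla G)$ is continuous and strongly monotone on $H_0^1(\Omega)$, so a weak solution exists (for instance by Aubin (1983), Corollary 3c). It solves a linear equation in divergence form whose matrix $\int_0^1Da(t\nabla G)\,dt$ is bounded and uniformly elliptic. As $\Omega$ satisfies an exterior cone condition, $G$ is continuous on $\overline\Omega$ and vanishes on the boundary. Difference quotients show that each $\partial_iG$ is locally a weak solution of $\operatorname{div}(Da(\nabla G)\nabla\partial_iG)=0$. The theorems of De Giorgi–Nash and Schauder then give interior smoothness. See Gilbarg–Trudinger (1983), Chapters 6 and 8.

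## References

Alberti, G. & Ambrosio, L.
1999. A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z. 230, 259–316.

Alvarez, O., Lasry, J.-M. & Lions, P.-L.
1997. Convex viscosity solutions and state constraints. J. Math. Pures Appl. 76, 265–288.

Asplund, E.
1970. A monotone convergence theorem for sequences of nonlinear mappings. Proc. Symp. Pure Math. 18(1), 1–9.

Aubin, J.-P.
1983. Variational inequalities revisited. IIASA Working Paper WP-83-43.

Borwein, J. & Wiersma, H.
2007. Asplund decomposition of monotone operators. SIAM J. Optim. 18, 946–960.

Cabré, X.
2008. Elliptic PDE's in probability and geometry: symmetry and regularity of solutions. Discrete Contin. Dyn. Syst. 20, 425–457.

Debrunner, H. & Flor, P.
1964. Ein Erweiterungssatz für monotone Mengen. Arch. Math. 15, 445–447.

De Lellis, C. & Székelyhidi, L.
2009. The Euler equations as a differential inclusion. Ann. of Math. 170, 1417–1436.

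Donaldson, S. K.
1999. Moment maps and diffeomorphisms. Asian J. Math. 3, 1–15.

Gilbarg, D. & Trudinger, N. S.
1983. Elliptic Partial Differential Equations of Second Order, 2nd ed. Springer.

Giusti, E.
1978. On the equation of surfaces of prescribed mean curvature. Invent. Math. 46, 111–137.

Korevaar, N.
1983. Capillary surface convexity above convex domains. Indiana Univ. Math. J. 32, 73–81.

Kramkov, D. & Sîrbu, M.
2022. Singularities of Fitzpatrick and convex functions. arXiv:2212.09954.

Shugart, H.
2026. Acyclic monotone operators are not closed under addition. arXiv:2604.22570.

Veselý, L.
1986, 1987. On the multiplicity points of monotone operators on separable Banach spaces, I and II. Comment. Math. Univ. Carolin. 27, 551–570, and 28, 295–299.

Zajíček, L.
1978. On the points of multiplicity of monotone operators. Comment. Math. Univ. Carolin. 19, 179–189.

Zajíček, L.
1979. On the differentiation of convex functions in finite and infinite dimensional spaces. Czechoslovak Math. J. 29, 340–348.
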